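# From-Below Boolean Matrix Factorization: Geometry and the Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a Boolean matrix can be approximated from below in polynomial time. Let $\mathrm{opt}_k$ be the least number of 1s left uncovered by $k$ factors that cover no 0. Put $\rho_1=4/3$ and $\rho_k=\binom{k}{\lfloor k/2\rfloor}$ for $k\ge2$. For every $\varepsilon>0$, we give a polynomial-time algorithm that lists formal concepts so that, simultaneously for all $k$, the first $O_\varepsilon(k4^k)$ of them have error at most $(1+\varepsilon)\rho_k\,\mathrm{opt}_k$. Under the Small Set Expansion Hypothesis, the ratio $\rho_k$ is optimal for every $k$, whatever constant number of factors is allowed. Unless $\mathrm P=\mathrm{NP}$, any ratio independent of the matrix size requires $2^{\Omega(k)}$ factors, and a constant ratio with no extra factors is possible exactly when $k\le2$.

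## 1. Introduction

Boolean matrix factorization (BMF) describes a binary table as a union of a few rectangles, called factors. Belohlavek and Trnecka [3] made the case for *from-below* factorizations, in which no factor may cover a 0. They sought algorithms whose first factors cover much of the data and whose full output is a short exact decomposition. They argued that the geometry of Boolean data should lead to such algorithms, and supported their algorithm GreEss by experiments.

Unrestricted BMF has since been shown to admit an approximation scheme for every fixed number of factors [1, 9]. For from-below BMF, we know of no bounded approximation ratio in polynomial time except for a single factor, where Hochbaum [13] obtained the ratio 2.

In this paper we show that the approximability of from-below BMF is governed by the Sperner numbers $\binom{k}{\lfloor k/2\rfloor}$. We associate to every Boolean matrix an efficiently computable chain of formal concepts. This chain misses at most $\rho_k$ times as many entries as any $k$ factors do. It leads to an algorithm whose single output list competes with the best $k$ factors for every $k$ (Theorem 3).

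We then prove that both losses of this algorithm are necessary. Its ratio cannot be improved for any $k$ under the Small Set Expansion Hypothesis (Theorem 4). Its number of factors must be exponential in $k$ unless $\mathrm P=\mathrm{NP}$ (Theorem 5). Finally, we classify the problem when no extra factors are allowed (Theorem 6). This improves Hochbaum's ratio to $4/3+\varepsilon$, which is optimal by Theorem 4.

## 2. Preliminaries and Related Work

### 2.1. Notation and Basic Notions

We identify an $n\times m$ Boolean matrix $I$ with the set $I\subseteq X\times Y$ of its 1s, where $X=\{1,\dots,n\}$ and $Y=\{1,\dots,m\}$. A *block* is a set $C\times D\subseteq X\times Y$. A *rectangle in* $I$ is a block contained in $I$.

For $C\subseteq X$, let $C^\uparrow$ be the set of columns having 1s in all rows of $C$. Define $D^\downarrow$ dually. A *formal concept* is a pair $\langle C,D\rangle$ with $C^\uparrow=D$ and $D^\downarrow=C$, which we identify with $C\times D$. Every rectangle $C\times D$ in $I$ extends to the concept $\langle C^{\uparrow\downarrow},C^\uparrow\rangle$. A concept contains either all or none of a group of identical rows, and likewise for columns.

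A from-below approximation with $k$ factors, i.e. a Boolean product $A\circ B\le I$ of inner dimension $k$, is the same as a union $M$ of $k$ possibly empty rectangles in $I$. Its *error* is $|I\setminus M|$. We denote the least error by $\mathrm{opt}_k(I)$, and put

$$\rho_1=\frac43,\qquad \rho_k=\binom{k}{\lfloor k/2\rfloor}\quad(k\ge2).$$

A *$(K,\rho)$-approximation for $k$* is a polynomial-time algorithm that, given $I$, returns at most $K$ rectangles in $I$ with error at most $\rho\cdot\mathrm{opt}_k(I)$. All algorithms are deterministic.

### 2.2. Related Work

Minimizing the error with $k$ unrestricted factors is the Discrete Basis Problem [20]. Its approximation schemes [1, 9] may cover 0s, so they do not yield from-below approximations.

From-below approximations appear as tilings in [12] and through formal concepts in [4, 3]. The greedy algorithm of [12] has the usual set cover guarantees, but its first step already solves the NP-hard maximum edge biclique problem [23]. The number of factors in an exact decomposition is hard to approximate [6], although exact decomposition is polynomial for fixed $k$; see [7]. Our lower bounds hold for fixed $k$ and therefore have a different source.

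Several of our tools are known.

- Lemma 1 is the probabilistic Sperner theorem [2, 25]. Sperner families were applied to Boolean rank in [5].
- The loads of Section 3.1 come from lexicographically optimal flows [19, 11].
- Lemma 3 combines dependent random choice [10], which was used to find almost complete bicliques in [21], with greedy improvement of an approximate clustering [17].
- The reductions start from results of Manurangsi [18], of Fei, Minzer and Wang [8], and of Kratochvíl [16], which we state where they are used.

## 3. From-Below Approximations and Geometry of Zeros

Throughout this section, $q=2^k$ and $M$ is a union of $k$ rectangles $C_l\times D_l$ in $I$. The algorithms do not know $M$. We write

$$W=nm-|M|$$

for the number of entries that $M$ misses, *including the 0s*. The *type* of row $i$ is $t(i)=\{l\mid i\in C_l\}$.

### 3.1. Loads and the Threshold Chain of $I$

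**Observation 1.** *If $I_{i'j}=0$ and $t(i)\subseteq t(i')$, then $\langle i,j\rangle\notin M$.*

Indeed, a factor covering $\langle i,j\rangle$ would also cover $\langle i',j\rangle$. The next lemma shows that inclusions between types are frequent. We recall its short proof.

**Lemma 1** ([2, 25]). *For nonnegative numbers $\mu_t$ indexed by the sets $t\subseteq\{1,\dots,k\}$,*

$$\Big(\sum_t\mu_t\Big)^2\le\rho_k\sum_{t\subseteq t'}\mu_t\mu_{t'}.$$

*Proof.* For $k=1$ this is $(x+y)^2\le\frac43(x^2+xy+y^2)$.

For $k\ge2$, Shearer and Kleitman [25] constructed two partitions of the subsets into $\rho_k$ chains each, such that no two sets share a chain in both partitions. Add the squared weights of all $2\rho_k$ chains. The result is at most $2\sum_{t\subseteq t'}\mu_t\mu_{t'}$. By the Cauchy–Schwarz inequality, it is at least $2(\sum_t\mu_t)^2/\rho_k$. ∎

Let every row containing a 0 distribute one unit of mass among its 0s. Denote by $f_z\ge0$ the mass of the zero $z$, and by $\beta_j$ the total mass in column $j$. Choose $f$ to minimize $\sum_j\beta_j^2$. This is a convex quadratic program, so it can be solved exactly in polynomial time [15]. Put

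$$\alpha_i=\min\{\beta_j\mid I_{ij}=0\},$$

with $\alpha_i=\infty$ if row $i$ has no 0. We call $\alpha_i$ and $\beta_j$ the *loads*. A zero $z$ is *active* if $f_z>0$.

**Lemma 2.**

*(a) If $\langle i,j\rangle$ is active, then $\alpha_i=\beta_j$.*

*(b) Every $\alpha_i$ is positive, and $\beta_j>0$ if and only if column $j$ contains a 0.*

*(c) For every $\theta\ge0$, the block $R_\theta=\{i\mid\alpha_i>\theta\}\times\{j\mid\beta_j\le\theta\}$ is a rectangle in $I$.*

*Proof.* (a) Otherwise row $i$ could move a little mass to a column of smaller load, which would decrease the objective.

(b) A row containing a 0 contains an active one, so $\alpha_i>0$ by (a). If $I_{ij}=0$, then $\beta_j\ge\alpha_i>0$. A column without 0s receives no mass.

(c) Every zero $\langle i,j\rangle$ has $\alpha_i\le\beta_j$. ∎

The row sets of the rectangles $R_\theta$ are nested, so their extensions form a chain in the concept lattice of $I$. We call it the *threshold chain*.

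For an active zero $z=\langle i,j\rangle$, put $\ell_z=\alpha_i=\beta_j$, $g_z=f_z/\ell_z$ and $t(z)=t(i)$. Sums over $z$ range over active zeros. The values $f_z$ sum to 1 in every row containing a 0, and the values $g_z$ sum to 1 in every column containing a 0. This has two consequences.

First, assign the weight $f_zg_{z'}$ to the entry in the row of $z$ and the column of $z'$. Each entry receives total weight at most 1, so Observation 1 gives

$$\sum_{t(z)\subseteq t(z')}f_zg_{z'}\le W.\tag{1}$$

Second, for every $\theta\ge0$,

$$\begin{aligned}\sum_z\min(f_z,\theta g_z)&=|\{i\mid\alpha_i\le\theta\}|+\theta\,|\{j\mid\beta_j>\theta\}|\\&=|\{i\mid\alpha_i<\theta\}|+\theta\,|\{j\mid\beta_j\ge\theta\}|.\end{aligned}\tag{2}$$

**Theorem 1.** *For every $\lambda\ge1$, at most $\lambda\rho_kW$ entries satisfy $\alpha_i\le\lambda\beta_j$. In particular, the rectangles $R_\theta$ together miss at most $\rho_kW$ entries.*

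*Proof.* The row and the column of such an entry both contain a 0. Hence the number of these entries is

$$\sum_{\ell_z\le\lambda\ell_{z'}}f_zg_{z'}\ \le\ \lambda\sum_{z,z'}\min(\ell_z,\ell_{z'})\,g_zg_{z'}\ =\ \lambda\int_0^\infty\Big(\sum_{\ell_z>\theta}g_z\Big)^2d\theta.$$

For each $\theta$, apply Lemma 1 with $\mu_t$ equal to the sum of $g_z$ over the active zeros of type $t$ with $\ell_z>\theta$. The integral is then at most

$$\rho_k\sum_{t(z)\subseteq t(z')}\min(\ell_z,\ell_{z'})\,g_zg_{z'}\ \le\ \rho_k\sum_{t(z)\subseteq t(z')}f_zg_{z'}\ \le\ \rho_kW,$$

by (1). For the last assertion, an entry with $\alpha_i>\beta_j$ lies in $R_{\beta_j}$. ∎

**Example 1.** Let $I$ be the complement of the $n\times n$ identity matrix, where $k\ge2$ and $\rho_k$ divides $n$. All loads equal 1, so the rectangles $R_\theta$ miss all $n^2$ entries. Distribute the indices equally among the $\lfloor k/2\rfloor$-element types, and let $D_l$ be the complement of $C_l$. Then $W=n^2/\rho_k$, so Theorem 1 is tight.

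### 3.2. Short Subchains

The length of the threshold chain may grow with $I$. A subchain of bounded length is nevertheless almost as good.

**Theorem 2.** *Fix $0<\eta\le1$. Given $I$ and $k$, one can compute in polynomial time $O_\eta(k2^k)$ rectangles in $I$ that miss at most $(1+3\eta)\rho_kW$ entries, for every choice of $M$.*

*Proof.* If $I$ has no 0s, take $R_0$. Otherwise, we first show that a suitable set of thresholds exists.

For each type $t$ of an active zero, let $F_t$ and $G_t$ be the sums of $f_z$ and $g_z$ over the active zeros of that type. By (1), $\sum_tF_tG_t\le W$. Put

$$\theta_t=F_t/G_t,\qquad \chi(\theta)=\max_t\min(F_t,\theta G_t).$$

The left side of (2) is at most $\sum_t\min(F_t,\theta G_t)\le q\chi(\theta)$. Hence, for $\theta>0$,

$$|\{i\mid\alpha_i\le\theta\}|\le q\chi(\theta),\qquad|\{j\mid\beta_j\ge\theta\}|\le q\chi(\theta)/\theta.\tag{3}$$

The function $\chi$ is continuous and nondecreasing, and $\chi(\theta)/\theta$ is nonincreasing. The sets

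$$J_t^+=\{\theta\ge\theta_t\mid\chi(\theta)=F_t\},\qquad J_t^-=\{0<\theta\le\theta_t\mid\chi(\theta)=\theta G_t\}$$

are therefore intervals, possibly empty, that are closed in $(0,\infty)$. They cover $(0,\infty)$.

Let $h_0=\lceil\log_{1+\eta}(q^2/\eta)\rceil$ and $\Lambda=(1+\eta)^{h_0}$. Let $T$ consist of

- the numbers $0$ and $\max_j\beta_j$,
- the finite endpoints of the intervals $J_t^\pm$,
- the grid points $\theta_t(1+\eta)^h$ for all $t$ and all integers $|h|\le h_0$.

Then $|T|\le K$, where $K=2+q(2h_0+5)=O_\eta(k2^k)$.

An entry $\langle i,j\rangle$ is missed by all $R_\theta$, $\theta\in T$, exactly when $[\beta_j,\alpha_i)$ contains no point of $T$. By Theorem 1, at most $(1+\eta)\rho_kW$ entries have $\alpha_i\le(1+\eta)\beta_j$.

Consider a missed entry with $\alpha_i>(1+\eta)\beta_j$. The first two thresholds ensure that $\beta_j>0$ and $\alpha_i<\infty$. The endpoints ensure that $[\beta_j,\alpha_i]$ lies in a single interval $J_t^\pm$. We count these entries for each interval, applying (3) to the largest $\alpha_i$ and the smallest $\beta_j$ that occur.

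- In $J_t^+$, the absence of a grid point from $[\beta_j,\alpha_i)$ forces $\beta_j>\Lambda\theta_t$. The entries occupy at most $qF_t$ rows and at most $qF_t/(\Lambda\theta_t)=qG_t/\Lambda$ columns.
- In $J_t^-$, it forces $\alpha_i\le\theta_t/\Lambda$. The entries occupy at most $qF_t/\Lambda$ rows and at most $qG_t$ columns.

Their total number is at most $2q^2\Lambda^{-1}\sum_tF_tG_t\le2\eta W$. Thus $T$ meets the required bound.

It remains to compute a best set of at most $K$ thresholds. We may restrict the thresholds to the values $\beta_j$, since every non-empty $R_\theta$ is contained in some $R_{\beta_j}$. Thresholds $\tau_1<\tau_2<\cdots$ cover exactly

$$\sum_h|\{i\mid\alpha_i>\tau_h\}|\cdot|\{j\mid\tau_{h-1}<\beta_j\le\tau_h\}|$$

entries, where $\tau_0=-1$. Each term depends only on two consecutive thresholds, so dynamic programming maximizes this sum in polynomial time. ∎

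### 3.3. Almost Full Blocks

The quantity $W$ counts 0s, whereas the error does not. We therefore apply Theorem 2 inside blocks that contain few 0s.

**Lemma 3.** *Fix $\eta$ such that $1/\eta$ is a positive integer. Given $I$ and $k$, one can compute in polynomial time a partition $P_1,\dots,P_p$ of $X$ with $p=O_\eta(2^k)$, and sets $Q_1,\dots,Q_p\subseteq Y$, such that $U=\bigcup_aP_a\times Q_a$ satisfies*

$$|I\setminus U|+\eta^{-1}|U\setminus I|\le(1+2\eta)\,\mathrm{opt}_k(I).$$

*Proof.* If $q\ge n$, take the blocks $\{i\}\times\{i\}^\uparrow$. Otherwise, let $M$ be optimal and put $e=\mathrm{opt}_k(I)$. For a family $\mathcal Q$ of column sets, define

$$\mathrm{cost}(\mathcal Q)=\sum_{i\in X}\min_{Q\in\mathcal Q}\big(|\{i\}^\uparrow\setminus Q|+\eta^{-1}|Q\setminus\{i\}^\uparrow|\big).$$

It suffices to find $O_\eta(q)$ sets of cost at most $(1+2\eta)e$, and to assign each row to its best set.

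Let $X_t\ne\emptyset$ be the set of rows of type $t$, and let $Y_t=\bigcup_{l\in t}D_l$. In these rows, $M$ covers exactly $X_t\times Y_t$. Let $\pi_j$ be the fraction of rows of $X_t$ with a 1 in column $j$. The error of $M$ in these rows is $e_t=|X_t|\sum_{j\notin Y_t}\pi_j$.

Form $S$ from $s$ independent uniform samples of $X_t$. Since $S^\uparrow\supseteq Y_t$, the block $X_t\times S^\uparrow$ leaves at most $e_t$ of the 1s in these rows uncovered. Its expected number of 0s is

$$|X_t|\sum_{j\notin Y_t}\pi_j^s(1-\pi_j)\le e_t/s,$$

because $s\pi^{s-1}(1-\pi)\le1$. We use this twice.

With $s=\eta^{-2}$, it shows that some family $\mathcal Q^*$ of at most $q$ sets has cost at most $(1+\eta)e$, and consists of sets $S^\uparrow$ with $|S|\le\eta^{-2}$. Call all sets of this form *candidates*. There are polynomially many.

With $s=1$, it shows that some $q$ rows, used as centres, cluster all rows with total Hamming distance at most $2e$. The 6-approximation for metric $q$-median [14] therefore finds a family $\mathcal Q$ of at most $q$ sets with cost at most $12e/\eta$.

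Now repeatedly add to $\mathcal Q$ the candidate that lowers the cost most. Considering each row separately gives

$$\sum_{Q\in\mathcal Q^*}\big(\mathrm{cost}(\mathcal Q)-\mathrm{cost}(\mathcal Q\cup\{Q\})\big)\ge\mathrm{cost}(\mathcal Q)-\mathrm{cost}(\mathcal Q^*).$$

While the right side is positive, each step thus multiplies it by at most $1-1/q$. After $\lceil q\ln(12/\eta^2)\rceil$ steps it is at most $\eta e$. ∎

## 4. ChainCover: A New BMF Algorithm

The algorithm finds almost full blocks and covers each by a short threshold chain. The blocks may leave out 1s that the optimum covers. To make this loss negligible, the algorithm repeats the procedure on the part of the matrix outside the blocks.

**Algorithm 1: ChainCover**

```
Input:  Boolean matrix I; η such that 1/η is a positive integer
Output: list F of formal concepts of I

 1  F ← empty list
 2  for k = 1, 2, ... while 2^k < n do
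 3      R ← {X × Y}
 4      repeat H_k = ⌈1/(η ρ_k)⌉ times
 5          R' ← ∅
 6          for each non-empty block P × Q in R do
 7              apply Lemma 3 to I restricted to P × Q
 8              for each resulting block P_a × Q_a do
 9                  append to F the rectangles given by Theorem 2
                        for I restricted to P_a × Q_a
10                  add P_a × (Q − Q_a) to R'
11          R ← R'
12  append {i} × {i}↑ to F for every row i
13  extend each rectangle in F to a formal concept of I
14  return F
```

We call an execution of lines 5–11 a *round*. The blocks in line 9 are *selected*, and those in line 10 are *residual*.

**Theorem 3.** *For every $\varepsilon>0$ there are $\eta$ and $c_\varepsilon$ with the following property. ChainCover runs in polynomial time and returns an exact decomposition of $I$. For every $k\ge1$, its first $c_\varepsilon k4^k$ concepts (all of them, if there are fewer) have error at most*

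$$(1+\varepsilon)\,\rho_k\,\mathrm{opt}_k(I).$$

*Proof.* There are at most $\log_2n$ values of $k$ in line 2, with $H_k\le1/\eta$ rounds each. The selected blocks of one round have disjoint row sets, and so do the residual blocks. Hence the running time is polynomial. Line 12 makes the decomposition exact.

Stage $k$ appends at most $H_k\,(O_\eta(2^k))^{H_k}\cdot O_\eta(k2^k)$ rectangles. We have $H_k=1$ whenever $\rho_k\ge1/\eta$, which excludes only finitely many $k$. Thus stages $1,\dots,k$ together append $O_\eta(k4^k)$ rectangles. If $2^k\ge n$, the entire list has length $O_\eta(k4^k)$ and error 0. Adding rectangles never increases the error, so it remains to bound the error of the rectangles of stage $k$ when $2^k<n$.

Let $M$ be optimal for $k$. After round $h$, the blocks selected so far in this stage and the current residual blocks partition $X\times Y$. Define

- $u_h$, the number of 1s in the residual blocks after round $h$;
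- $e_h$, the number of those 1s that are not in $M$;
- $z_h$, the number of 0s in the blocks selected in round $h$.

Then $\mathrm{opt}_k(I)=e_0\ge e_1\ge\cdots\ge0$ and $u_h\ge e_h$. The restriction of $M$ to a block is again a union of $k$ rectangles. Summing Lemma 3 over the blocks processed in round $h$ therefore gives

$$u_h+z_h/\eta\le(1+2\eta)e_{h-1}.\tag{4}$$

It follows that $z_h\le\eta(e_{h-1}-e_h)+2\eta^2e_0$. Since $H_k\le1/\eta$, we get $\sum_hz_h\le3\eta e_0$.

Choose $h\le H_k$ with

$$e_{h-1}-e_h\le e_0/H_k\le\eta\rho_ke_0.$$

In the blocks selected during rounds $1,\dots,h$, the set $M$ misses at most $e_0-e_h+3\eta e_0$ entries, including 0s. By Theorem 2 and (4), the error after round $h$ is at most

$$\begin{aligned}u_h+(1+3\eta)\rho_k(e_0-e_h+3\eta e_0)&\le(1+3\eta)\big(e_{h-1}-e_h+(1+3\eta)\rho_ke_0\big)\\&\le(1+3\eta)(1+4\eta)\,\rho_ke_0.\end{aligned}$$

Choose $\eta$ so that $(1+3\eta)(1+4\eta)\le1+\varepsilon$. ∎

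**Remark 1.** The degree of the running time depends on $\varepsilon$ but not on $k$. For $\eta=1$, each stage has one round and the non-trivial candidates in Lemma 3 are just the rows of $I$. This simple version already has ratio $20\rho_k$.

## 5. Optimality of the Algorithm

### 5.1. The Approximation Ratio

The Small Set Expansion Hypothesis (SSEH) [24] states that for every $\gamma>0$ there is $\delta>0$ for which the following is NP-hard. Given a regular weighted graph, distinguish the case in which some vertex set of density $\delta$ has edge expansion at most $\gamma$ from the case in which all such sets have expansion at least $1-\gamma$.

We use it only through [18, Lemma 4]. Under SSEH, for every $\delta>0$ it is NP-hard to distinguish the following cases for a hypergraph with hyperedge set $\mathcal H$.

- *Yes:* the vertices split into two halves, each of which contains at least $(\frac12-\delta)|\mathcal H|$ hyperedges.
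- *No:* every set of at most half of the vertices contains at most $\delta|\mathcal H|$ hyperedges.

**Theorem 4.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. For all constants $k,K\ge1$ and $0<\varepsilon<\rho_k$, there is no $(K,\rho_k-\varepsilon)$-approximation for $k$.*

*Proof.* The constants $d$ and $\delta$ are chosen below. Index both the rows and the columns of $I$ by $\mathcal H^d$, so that $n=m=|\mathcal H|^d$. Put $I_{uv}=0$ if and only if $u_h\cap v_h\ne\emptyset$ for all $h\le d$.

*No case.* We claim that $C\times D$ contains a 0 whenever $C,D\subseteq\mathcal H^d$ both have density greater than $d\delta$. For $d=1$, the unions of the hyperedges in $C$ and in $D$ both contain more than half of the vertices, so they meet.

For $d>1$, the first coordinates whose fibre in $C$ has density greater than $(d-1)\delta$ form a set of density greater than $\delta$. The same holds for $D$. Choose an intersecting pair of such coordinates, and apply induction to their fibres. This proves the claim. Consequently, any $K$ rectangles in $I$ cover at most $Kd\delta n^2$ entries.

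*Yes case.* Let $\mathcal H_0$ and $\mathcal H_1$ be the sets of hyperedges inside the two halves. For $x\in\{0,1\}^d$, the set $\mathcal H_x=\prod_h\mathcal H_{x_h}$ has density at least $(\frac12-\delta)^d$. These sets are disjoint, and $\mathcal H_x\times\mathcal H_y\subseteq I$ for $x\ne y$. Hence $|I|\ge(1-\gamma)n^2$, where $\gamma=2^{-d}+4d\delta$.

Assign sets $t(x)\subseteq\{1,\dots,k\}$ as evenly as possible, using both subsets if $k=1$ and the $\lfloor k/2\rfloor$-element subsets otherwise. At most a fraction $1/\rho_k+2^{-d}$ of the pairs $x,y$ have $t(x)\subseteq t(y)$. The $k$ blocks

$$\Big(\bigcup_{x:\,l\in t(x)}\mathcal H_x\Big)\times\Big(\bigcup_{y:\,l\notin t(y)}\mathcal H_y\Big),\qquad l=1,\dots,k,$$

are rectangles in $I$, and they cover $\mathcal H_x\times\mathcal H_y$ for all other pairs. Thus $\mathrm{opt}_k(I)\le(1/\rho_k+\gamma)n^2$. A $(K,\rho_k-\varepsilon)$-approximation would cover at least

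$$\big(1-\gamma-(\rho_k-\varepsilon)(1/\rho_k+\gamma)\big)n^2\ge\big(\varepsilon/\rho_k-(1+\rho_k)\gamma\big)n^2$$

entries. Choose $d$ large and then $\delta$ small, so that this exceeds $Kd\delta n^2$. The number of covered entries then distinguishes the two cases. ∎

### 5.2. The Number of Factors

Fei, Minzer and Wang [8, Section 1.2] proved the following for $c=8$:

> $(\ast)$ For every $\delta>0$, it is NP-hard to distinguish $c$-colourable graphs from graphs with no independent set of density at least $\delta$.

We use this to hide a triangular matrix of order $2^r$ in the input. A colouring permits its 1s to be covered by $O(r)$ rectangles. If there is no large independent set, $2^r$ rectangles are needed.

**Theorem 5.** *Let $k\ge25$ and $K<2^{\lfloor(k-1)/24\rfloor}$. There is $\sigma>0$ such that, unless $\mathrm P=\mathrm{NP}$, there is no $(K,n^\sigma)$-approximation for $k$ on $n\times n$ matrices.*

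*Proof.* Put $c=8$, $r=\lfloor(k-1)/(3c)\rfloor$, $L=2^r$ and $\delta=4^{-L^2}$. Take an instance of $(\ast)$ with vertex set $V$, which we may assume to be large, and put $N=|V|^r$. Write the numbers $a,b\in\{0,\dots,L-1\}$ with $r$ bits, the most significant first.

For $v,w\in V^r$, the matrix $I$ has $N^a$ identical rows labelled $(a,v)$ and $N^{L-1-b}$ identical columns labelled $(b,w)$. Their entry is 0 exactly when both of the following hold:

- $a<b$;
- if $p$ is the first position at which $a$ and $b$ differ, then $v_pw_p$ is an edge and $v_h=w_h$ for all $h\ne p$.

We have $n=m\le2N^L$, so the construction is polynomial. For given $a$ and $b$ there are $N^{L+1+a-b}$ entries.

*Yes case.* Let $\varphi:V\to\mathbb Z_c$ be a proper colouring. Put $S_h(v)=\varphi(v_1)+\dots+\varphi(v_h)$ in $\mathbb Z_c$, with $S_0(v)=0$. For $1\le h\le r$, $x\in\{0,1\}$ and $\tau\in\mathbb Z_c$, consider the blocks defined by the conditions

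1. $a_h=b_h=x$, $\varphi(v_h)=\tau$ and $\varphi(w_h)\ne\tau$;
2. $a_h=1$, $b_h=0$ and $S_{h-1}(v)=S_{h-1}(w)=\tau$;
3. $S_r(v)=S_r(w)=\tau$.

At most $2cr+(c(r-1)+1)+c=3cr+1\le k$ of them are non-empty.

None of these blocks contains a 0. Indeed, at a 0 with first difference $p$, the tuples $v$ and $w$ differ only at $p$, where $a_p\ne b_p$. This excludes condition 1. Moreover, $S_h(v)\ne S_h(w)$ for all $h\ge p$. This excludes condition 3, and also condition 2, since $a_h>b_h$ requires $h>p$.

The blocks cover every entry with $a\ge b$. Let $p$ be the first position at which $a$ and $b$ differ, with $p=r+1$ if $a=b$. If $\varphi(v_h)\ne\varphi(w_h)$ for some $h<p$, then condition 1 applies. Otherwise $S_{p-1}(v)=S_{p-1}(w)$, and condition 2 or 3 applies. Therefore

$$\mathrm{opt}_k(I)\le L^2N^L.$$

*No case.* Take fewer than $L$ rectangles in $I$ and extend them to concepts. Let $\mathcal C(a,v)$ be the set of those containing the rows $(a,v)$, and $\mathcal D(b,w)$ the set of those containing the columns $(b,w)$.

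The tuple $(\mathcal C(a,v),\mathcal D(a,v))_{0\le a<L}$ takes at most $4^{L^2}$ values as $v$ varies. It is therefore constant on a set $A\subseteq V^r$ of density at least $\delta$. Denote its value by $(\mathcal C_a,\mathcal D_a)_a$.

For each $p$, we can fix all coordinates except the $p$th so that at least $\delta|V|$ choices of this coordinate give members of $A$. Two of these choices are adjacent. Hence, for all $a<b$, there are $v,w\in A$ such that the rows $(a,v)$ and the columns $(b,w)$ meet in 0s. This gives

$$\mathcal C_a\cap\mathcal D_b=\emptyset\qquad(a<b).$$

In particular, the $L$ sets $\mathcal C_a\cap\mathcal D_a$ are pairwise disjoint, so one of them is empty. For this $a$, all entries in rows $(a,v)$ and columns $(a,w)$ with $v,w\in A$ are uncovered 1s. The error is at least $\delta^2N^{L+1}$.

Take $\sigma=1/(2L)$. Then $n^\sigma\le2\sqrt N$, so $n^\sigma L^2N^L<\delta^2N^{L+1}$ for large $N$. A $(K,n^\sigma)$-approximation would distinguish the two cases. ∎

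**Remark 2.** The preprint [22] establishes $(\ast)$ for $c=3$. With it, the same proof replaces 24 by 9.

### 5.3. Approximation Without Extra Factors

**Theorem 6.** *Let $0<\varepsilon<1/2$.*

*(a) There is a $(1,\frac43+\varepsilon)$-approximation for $k=1$.*

*(b) There is a $(2,O(1))$-approximation for $k=2$.*

*(c) For every fixed $k\ge3$, there is no $(k,(n+m)^{1/2-\varepsilon})$-approximation for $k$ unless $\mathrm P=\mathrm{NP}$.*

*Proof.* (a) Let $C\times D$ be optimal, with error $e$. If $3|C||D|\le e$, then every rectangle has error at most $|I|\le\frac43e$. Assume therefore that $e<3|C||D|$. Fix an integer $s\ge6$ and put $\tau=e/(s|C|)$, so that $\tau\le3|D|/s\le|D|/2$.

We first enclose $C\times D$ in an almost full block. Some row of $C$ has at most $e/|C|=s\tau$ 1s outside $D$. Start a set $S$ with this row. While some row of $C$ has more than $\tau$ 0s in $S^\uparrow$, add it to $S$. Each step removes more than $\tau$ columns from $S^\uparrow\setminus D$, so finally $|S|\le s$.

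Put $Q=S^\uparrow$, and let $P$ be the set of rows with at most $\tau$ 0s in $Q$. Then $C\times D\subseteq P\times Q$. Each row of $P\setminus C$ has at least $|D|/2$ uncovered 1s, so $|P\setminus C|\le2e/|D|$. Thus $P\times Q$ contains at most $\tau|P|\le7e/s$ 0s. The algorithm tries all $S$ and all values of $\lfloor\tau\rfloor$.

Now work in the restriction of $I$ to $P\times Q$, with its loads. Put $x=|C|$, $y=|D|$ and $W=|P||Q|-xy$. Let $\theta$ be the $y$th smallest column load. The algorithm tries all column loads, and for each one the two rectangles

$$\{i\mid\alpha_i\ge\theta\}\times\{j\mid\beta_j<\theta\}\qquad\text{and}\qquad R_\theta.$$

Let their dimensions be $x_1\times y_1$ and $x_2\times y_2$. Then $y=\lambda y_1+(1-\lambda)y_2$ for some $\lambda\in[0,1]$.

Every 0 lies in a row outside $C$ or in a column outside $D$, so

$$(|P|-x)+\theta(|Q|-y)\ge\sum_z\min(f_z,\theta g_z).$$

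By (2), this means $x+\theta y\le x_1+\theta y_1=x_2+\theta y_2$. Hence $x\le\lambda x_1+(1-\lambda)x_2$, and

$$xy\le\lambda x_1y_1+(1-\lambda)x_2y_2+\lambda(1-\lambda)(x_1-x_2)(y_2-y_1).$$

Suppose the larger of the two rectangles misses $W'$ entries of $P\times Q$. Both rectangles miss the $(x_1-x_2)(y_2-y_1)$ entries with $\alpha_i=\beta_j=\theta$. The last inequality therefore gives $W\ge W'-W'/4$.

Let $e'$ be the number of 1s outside $P\times Q$. Then $W\le e-e'+7e/s$, and the best rectangle tried has error at most $e'+\frac43W\le\frac43(1+7/s)e$. Choose $s$ large.

(b) Let $M$ be optimal, with error $e$. Lemma 3 with $\eta=1$ gives a union $U$ of $p=O(1)$ disjoint blocks with $|I\setminus U|+|U\setminus I|\le3e$. In particular, $|U\setminus M|\le4e$.

Writing bars for complements, the entries missed by two rectangles $C_1\times D_1$ and $C_2\times D_2$ form the union of

$$(\bar C_1\cap\bar C_2)\times Y,\qquad\bar C_1\times\bar D_2,\qquad\bar C_2\times\bar D_1,\qquad X\times(\bar D_1\cap\bar D_2).$$

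Intersect the row and column sets of these four blocks with those of the $p$ blocks of $U$. This gives $4p$ blocks with side lengths $s_1,\dots,s_{8p}$. Guess their values $s_1^*,\dots,s_{8p}^*$ for $M$; there are polynomially many possibilities. Then minimize

$$\sum_h\frac{s_h}{\max(s_h^*,\,1/(9p))}$$

over all pairs of rectangles in $I$.

This is a minimum cut problem. Use Boolean variables for the statements $i\in C_1$, $j\notin D_1$, $i\notin C_2$ and $j\in D_2$. Each 0 of $I$ imposes two implications between variables. The objective is a nonnegative combination of constants and of terms $\xi$, $1-\xi$ and $\xi(1-\xi')$. Each such term, and each implication, is represented by one arc.

The minimum is at most $8p$. Since the $s_h$ are integers, a minimizer has $s_h\le8p\,s_h^*$ for all $h$. The $4p$ blocks for $M$ have total size at most $4|U\setminus M|\le16e$. The error of the minimizer is therefore at most $3e+16(8p)^2e$.

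(c) It is NP-hard to decide whether a bipartite graph has a proper colouring from given lists contained in $\{1,2,3\}$. This holds already for precolouring extension [16]. Take an instance with $\nu$ vertices, $\nu$ large, and put $N=\nu^{\lceil1/\varepsilon\rceil}$.

The matrix has one row for each vertex on the first side, $N$ rows for each colour $l\le k$, and $N^2$ *full* rows. Its columns are defined in the same way from the second side. The 0s occur exactly

- between adjacent vertices,
- between different colours,
- between a vertex and a colour outside its list.

Given a list colouring, let the $l$th rectangle consist of the full rows and columns, those of colour $l$, and those of the vertices coloured $l$. These are rectangles in $I$. Their error is at most $\nu^2+k\nu N\le(k+1)\nu N$.

Conversely, suppose that $k$ concepts have error less than $N^2$. Since concepts treat identical rows and columns alike, they cover each of the $k$ blocks formed by the rows and columns of one colour. No concept meets two of these blocks, so we may number the concepts by the colours. Each vertex belongs to some concept, since otherwise $N^2$ 1s in its row or column are uncovered. Giving each vertex the number of such a concept yields a proper list colouring.

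The gap between the two cases is $N/((k+1)\nu)$. For large $\nu$ we have $n+m\le4N^2$, so $(n+m)^{1/2-\varepsilon}\le2N/\nu^2$, which is smaller than the gap. ∎

## 6. Conclusions

We showed that one efficiently computable list of formal concepts competes with the best from-below approximation of every size. Under SSEH, the best ratio attainable with a bounded number of factors is, up to an arbitrarily small loss, $4/3,2,3,6,10,20,\dots$ for $k=1,2,3,4,5,6,\dots$. Assuming only $\mathrm P\ne\mathrm{NP}$, the number of factors needed for a bounded ratio is $2^{\Theta(k)}$. Unrestricted BMF attains the ratio $1+\varepsilon$ with $k$ factors for every fixed $k$, so these results measure the computational cost of never covering a 0.

Several questions remain. The base of the exponential number of factors is not determined: our upper bound gives 4, and Theorem 5 gives a base only slightly above 1. The best ratio with exactly two factors is open. Theorem 4, as proved here, depends on SSEH. Finally, our guarantees concern the worst case, and we have not evaluated ChainCover experimentally. Its list can be interleaved with that of GreEss, which preserves the coverage of both at the cost of doubling the number of factors.
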